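# Sharing inner filters in the nested particle filter: Poisson–Dirichlet weights and a power-mean likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nested particle filter of Crisan and Míguez, resampling places many of the $N$ parameter particles at the same position, and it is natural to run a single inner filter for all of them. We determine the long-run effect of this shortcut. We assume a strongly mixing state-space model with a compact parameter set and a bounded, non-degenerate likelihood, stationary ergodic observations, a fixed number $M$ of inner particles, and a kernel that relocates each particle with probability $N^{-\alpha}$, $0<\alpha<1$.

As $N\to\infty$ with $t/\log N\to\infty$, the weights of the distinct positions at time $t$ converge to the Poisson–Dirichlet law with parameter $\beta=1-\alpha$. The effective sample size therefore stays bounded in probability, and the mean of its reciprocal tends to $\alpha$. The particles concentrate on the parameters that maximise the growth rate of the power mean of order $\beta$ of the inner likelihood estimator. For every $M$, this set can exclude the true parameter of a well-specified, identifiable model.

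If at most $N^\rho$ particles share a filter, with $\rho<\beta$, the particles concentrate instead on the maximisers of the limiting log-likelihood. For $\beta<\rho<1$ this can fail from an unfavourable start.

## 1 Introduction

### 1.1 Problem statement

The nested particle filter (Crisan and Míguez, 2018) estimates the static parameter of a state-space model recursively. It carries $N$ parameter particles, each weighted by an inner bootstrap filter with $M$ particles. One of the jittering kernels proposed for it moves a particle with a small probability $\epsilon_N$ and otherwise leaves it in place. Resampling then produces many copies of the same parameter value.

In their discussion of the effective sample size (ESS), Crisan and Míguez (2018, Section 5.6) assume in a footnote that the likelihood of a repeated value is estimated only once. They then propose an ESS that counts each distinct value as one weighted sample.

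The shortcut saves most of the computation, but it changes the law of the algorithm. Copies that share an inner filter commit the same Monte Carlo error, and resampling cannot choose among them. We ask which parameter the resulting algorithm learns in the long run, and how large its ESS is.

### 1.2 Nested filters and parameter estimation

Crisan and Míguez (2018) bound the error at a fixed time by a multiple of $N^{-1/2}+M^{-1/2}$. Crisan and Míguez (2017) obtain convergence uniformly in time for $N=M\to\infty$, under a stability assumption on the parameter posterior. Neither analysis examines the effect of sharing. Papavasiliou (2006) attaches one filter to each point of a fixed grid. Chen et al. (2024) prove long-run consistency for models with vanishing artificial dynamics, with particle error constants that depend on time.

The inner likelihood estimator is unbiased (Del Moral, 2004). For this reason a fixed $M$ is enough, over a fixed horizon, in particle MCMC (Andrieu et al., 2010), SMC² (Chopin et al., 2013), island filters (Vergé et al., 2015) and nested SMC (Naesseth et al., 2015). The long-run behaviour of a single such estimator has been studied through its variance (Cérou et al., 2011), the growth rate of its second moment (Whiteley and Lee, 2014) and a lognormal limit (Bérard et al., 2014). Under sharing, we find that a moment of order less than one decides the outcome.

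### 1.3 Sums of random exponentials

A sum of many independent exponentials of random walks can be dominated by a few terms, whose relative sizes follow a Poisson–Dirichlet law. This is the frozen phase of the random energy model (Derrida, 1981; Ruelle, 1987; Ben Arous et al., 2005), and it is related to the collapse of importance weights (Bengtsson et al., 2008). The same laws describe quasi-stationary systems of independent competing particles (Ruzmaikina and Aizenman, 2005). Random multiplicative growth is also a classical source of power laws (Gabaix, 1999).

In the random energy model the Poisson–Dirichlet parameter is fixed by the length of the walks and the number of terms. Here terms are continually created and removed, and each enters at a level set by the current total. The main task is to identify the parameter that this feedback selects.

### 1.4 Contributions

Let $M$ be fixed, $\epsilon_N=N^{-\alpha}$ with $0<\alpha<1$, and $\beta=1-\alpha$. Under the mixing, ergodicity and non-degeneracy assumptions stated below, we prove the following for times $t\gg\log N$.

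- With full sharing, the weights have a Poisson–Dirichlet limit with parameter $\beta$. The limit does not depend on the model, on its dimension or on $M$.
- With full sharing, the algorithm maximises a power-mean likelihood of order $\beta$. An example shows that it can be inconsistent for every fixed $M$.
- Capping the number of particles per inner filter at $N^\rho$, with $\rho<\beta$, restores the usual likelihood as the criterion. If arbitrary initial conditions are allowed, the threshold $\beta$ cannot be raised.

We know of no earlier limit law for this ESS, and of no earlier description of what the shared algorithm estimates.

### 1.5 Organisation of the paper

Section 2 describes the model and the inner filter, and Section 3 defines the algorithm. The results are summarised in Section 4 and proved in Section 5. Section 6 contains the example and Section 7 the conclusions. The lemmas on the inner filter are proved in the Appendix.

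## 2 Background

### 2.1 Notation and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, on $M$ and on $\alpha$, but not on $N$ or on time. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. For a sequence $v$ we write $\|v\|_1=\sum_k|v_k|$.

For $0<\beta<1$, take a Poisson process on $(0,\infty)$ with intensity proportional to $x^{-1-\beta}dx$, rank its points in decreasing order and divide them by their sum. The resulting sequence $(V_k)$ has the Poisson–Dirichlet law $\mathrm{PD}(\beta)$. It satisfies $E\sum_kV_k^2=1-\beta$ (Pitman and Yor, 1997).

### 2.2 State-space Markov models

The parameter $\theta$ lies in a compact set $D_\theta\subset\mathbb R^d$. The state has transition kernel $\tau_\theta(dx'|x)$, and $g_\theta(y|x)$ is the observation density.

**A.1.** There are a probability measure $\nu$ and a constant $a\in(0,1)$ such that $\tau_\theta(dx'|x)=q_\theta(x,x')\nu(dx')$, and both $q_\theta$ and $g_\theta$ take values in $[a,a^{-1}]$. Both are continuous in $\theta$, uniformly in their other arguments.

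**A.2.** The observations $\{Y_t\}_{t\ge1}$ are stationary and ergodic. They need not come from the model.

**A.3.** There are $c_0>0$ and a set $\mathcal Y_0$ with $P(Y_1\in\mathcal Y_0)>0$ such that the following holds. For all $y\in\mathcal Y_0$ and $\theta\in D_\theta$, the law of $g_\theta(y|X)$ under $X\sim\nu$ dominates $c_0$ times the Lebesgue measure on some interval of length $c_0$.

A.1 is the usual strong mixing condition. A.3 says that the inner weights are random and have a continuous component, so it excludes finite state spaces.

### 2.3 Standard particle filter

A *cloud* is a vector $z=(x^1,\dots,x^M)$ of states. At time $l$, the bootstrap filter with parameter $\theta$ draws $\bar x^j\sim\tau_\theta(\cdot|x^j)$ independently and computes
$$G_l=\frac1M\sum_{j=1}^Mg_\theta(y_l|\bar x^j)\in[a,a^{-1}].$$
It then forms a new cloud by multinomial resampling.

Start the filter from $z$ at time $s$. For $u\ge s$ and $b\in[0,1]$, let
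$$\hat L_{s,u}=\prod_{l=s+1}^uG_l,\qquad \Psi_{s,u}(b;\theta,z)=\log E\big[\hat L_{s,u}^{\,b}\big],$$
where the observations are held fixed in the expectation. We write $P_b$ and $E_b$ for the law of the filter tilted by the density $\hat L_{s,u}^{\,b}e^{-\Psi_{s,u}}$.

**Lemma 1.** *Under A.1–A.3 there is a non-random continuous function $\psi_\theta(b)$ on $D_\theta\times[0,1]$ with the following properties.*

*(a) For every sequence of times $t_N\geq 0$ and every $K$,*
$$\sup\big|\Psi_{s,u}(b;\theta,z)-(u-s)\psi_\theta(b)\big|=o(\log N)\quad\text{in probability},\tag{2.1}$$
*where the supremum is over $b$, $\theta$, $z$ and all times $s\le u$ within $K\log N$ of $t_N$.*

*(b) $\psi_\theta(0)=0$, the function $\psi_\theta$ is differentiable, and $c(b-b')\le\psi_\theta'(b)-\psi_\theta'(b')\le C(b-b')$ for $b'<b$.*

For $b\in(0,1]$ we define the *power-mean log-likelihood* and its set of maximisers,
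$$\ell_b(\theta)=\frac{\psi_\theta(b)}b=\lim_{t\to\infty}\frac1t\log\big(E\hat L_{0,t}^{\,b}\big)^{1/b},\qquad\Theta_b=\operatorname*{arg\,max}_{\theta\in D_\theta}\ell_b(\theta).$$
By unbiasedness, $\ell_1$ is the usual limiting log-likelihood and does not depend on $M$. Lemma 1(b) gives
$$\ell_b(\theta)-\ell_{b'}(\theta)\ge c(b-b'),\qquad b'<b.\tag{2.2}$$

**Convention.** Given $t_N$, all times in the lemmas below lie within $O(\log N)$ of $t_N$. By Lemma 1 and the ergodic theorem, there are sets of observation records, with probability tending to one, on which two statements hold with deterministic error terms for every $K$. The first is (2.1). The second is that $(u-s)P(Y_1\in\mathcal Y_0)+o(\log N)$ of the observations $y_{s+1},\dots,y_u$ lie in $\mathcal Y_0$.

For each $N$ we condition on an arbitrary record in this set. A limit that holds for every such choice also holds under the joint law of the data and the algorithm, which is the law used in the theorems.

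**Lemma 2.** *Fix $\theta_0\in D_\theta$, $b\in(0,1)$ and $T,\eta>0$. Put $\psi=\psi_{\theta_0}$ and $I(b)=b\psi'(b)-\psi(b)$. There is a neighbourhood $O$ of $\theta_0$ such that, for large $N$, all $\theta\in O$ and all $z$,*
$$P\big(\log\hat L_{s,u}\ge\psi'(b)(u-s)-\eta\log N\ \text{ for } s\le u\le s+T\log N\big)\ge N^{-TI(b)-\eta}.$$

**Lemma 3.** *There is $h_1>0$ with the following property. Given $0<|h|\le h_1$ and $\eta,\eta_0>0$, there is $c>0$ such that*
$$E_bf(\log\hat L_{s,u}+h)\le(1+\eta)E_bf(\log\hat L_{s,u})+N^{-c}$$
*for large $N$, uniformly over $u-s\ge\lfloor\eta_0\log N\rfloor$, over $b$, $\theta$, $z$, and over measurable $f:\mathbb R\to[0,1]$.*

**Proof of Lemmas 1–3:** See the Appendix. □

## 3 Nested particle filter with shared inner filters

### 3.1 Jittering

**A.4.** The jittering kernel is $(1-\epsilon_N)\delta_{\theta'}+\epsilon_N\bar\kappa^{\theta'}$, where $\epsilon_N=N^{-\alpha}$ and $0<\alpha<1$. The kernel $\bar\kappa$ does not depend on $N$ and has no atoms. For every non-empty relatively open $O\subset D_\theta$, $\inf_{\theta'}\bar\kappa^{\theta'}(O)>0$.

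A Gaussian kernel truncated to a box satisfies the conditions on $\bar\kappa$. The choice $\epsilon_N=N^{-p/2}$ of Crisan and Míguez (2018) is covered for $1\le p<2$. We set $\beta=1-\alpha$, so that $N^\beta$ particles are jittered per step on average.

### 3.2 Recursive algorithm

The particles are kept in *groups*. Group $i$ has a position $\theta^{(i)}$, a cloud and a multiplicity. The multiplicities add up to $N$. An integer $R\in\{1,\dots,N\}$ limits the amount of sharing.

**Algorithm 1.** Start from any collection of groups. At each time $t\ge1$:

- **(a) Jittering.** Independently and with probability $\epsilon_N$, each particle leaves its group $i$ and founds a group of multiplicity one. The new group has a position drawn from $\bar\kappa^{\theta^{(i)}}$ and a copy of the cloud.
- **(b) Splitting.** A group of multiplicity $n>R$ keeps $R$ particles. The others form $\lceil n/R\rceil-1$ new groups of multiplicity at most $R$, with the same position and copies of the cloud. Let $n_t^{(i)}$ be the multiplicities after this step, and $\hat N_t$ the number of non-empty groups.
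- **(c) Weighting.** Independently for each group, take one bootstrap step, which gives $G_t^{(i)}$ and a new cloud $z_t^{(i)}$. Set $v_t^{(i)}=n_t^{(i)}G_t^{(i)}/\sum_jn_t^{(j)}G_t^{(j)}$.
- **(d) Resampling.** Draw new multiplicities from the multinomial law with $N$ trials and probabilities $v_t^{(i)}$. Let $\mu_t^{N,M}$ be the empirical measure of the $N$ positions.

The case $R=1$ is the standard nested particle filter, with one inner filter per particle.

The case $R=N$, which we call *full sharing*, runs one inner filter per distinct position. This is how we read the footnote mentioned in Section 1.1. The ESS proposed by Crisan and Míguez is then
$$\overline{\mathrm{ESS}}_t=\Big(\sum_i(v_t^{(i)})^2\Big)^{-1}.$$

For every $R$, the estimated normalising constant is
$$Z_t=\prod_{l=1}^t\frac1N\sum_in_l^{(i)}G_l^{(i)}.$$

## 4 Summary of results

### 4.1 Long-run behaviour

Assume A.1–A.4, fix $M$, and let $N\to\infty$ with $t/\log N\to\infty$.

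**Result 1** (Theorem 1(a)). With full sharing, $\mu_t^{N,M}$ concentrates on $\Theta_\beta$.

**Result 2** (Theorem 1(b,c)). With full sharing, there are $N^{\beta+o(1)}$ distinct positions, but their weights converge to $\mathrm{PD}(\beta)$ and $E[1/\overline{\mathrm{ESS}}_t]\to\alpha$.

**Result 3** (Theorem 2(a)). If $R\le N^\rho$ with $\rho<\beta$, then $\mu_t^{N,M}$ concentrates on $\Theta_1$. The number of inner filters is $O((N/R+N^\beta)\log N)$ w.h.p.

The role of $\beta$ has an informal explanation. Suppose that $Z_t$ grows like $e^{\lambda t}$. A new group starts with weight about $1/N$. It reaches a weight of order one with probability about $N^{-b}$, where $b$ solves $\ell_b(\theta)=\lambda$. There are $N^\beta$ new groups per step. If $b<\beta$ for some $\theta$, too many succeed and the growth rate rises. If $b>\beta$ for all $\theta$, the leading groups are not replaced when their estimates return to typical values, and the growth rate falls. The balance is at $\lambda=\max\ell_\beta$.

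### 4.2 Comparison with the standard implementation

Take $\epsilon_N=N^{-1/2}$. The standard algorithm runs $N$ inner filters. Full sharing runs $N^{1/2+o(1)}$ of them, but it maximises $\ell_{1/2}$, and the harmonic mean of its ESS tends to 2. For any $\delta\in(0,1/2)$, the cap $R=\lfloor N^{1/2-\delta}\rfloor$ needs $O(N^{1/2+\delta}\log N)$ inner filters and maximises the likelihood.

**Remark 1.** The change of criterion is small when $M$ is large:
$$\ell_1-\frac{\alpha}{\beta a^4M}\le\ell_\beta<\ell_1.$$
To see this, put $\xi=\hat L_{0,t}/E\hat L_{0,t}$. Its conditional expectations given the first $l$ steps form a martingale. The successive ratios are averages of $M$ conditionally independent variables in $[0,a^{-4}]$. Hence $E\xi^2\le(1+a^{-4}/M)^t$, a bound of the type in Cérou et al. (2011). Hölder's inequality gives $E\xi^\beta\ge(E\xi^2)^{-\alpha}$.

**Remark 2.** The collapse of the ESS needs a time of order at least $\log N$. The expectation of $\sum_i(v_t^{(i)})^2$ is at most $a^{-4}$ times the sum of its previous value and $2/N$. From $N$ distinct initial positions, therefore, $E[1/\overline{\mathrm{ESS}}_t]\le C^t/N$.

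## 5 Convergence analysis

Throughout this section A.1–A.4 hold, $M$ is fixed and $\lambda=\max_\theta\ell_\beta(\theta)$. We first bound moments of the weights. We then show that under full sharing $\log Z_t$ is locally linear with slope $\lambda$. Both the limit position and the limit law of the weights follow from this fact.

### 5.1 Moments of the weights

The lemmas of this subsection hold for every $R$. Let $\mathcal F_t$ be generated by the algorithm up to and including step (c) at time $t$. Define the unnormalised weights
$$W_t^{(i)}=Z_tv_t^{(i)}=Z_{t-1}n_t^{(i)}G_t^{(i)}/N.$$
They sum to $Z_t$, and an empty group has weight zero. By A.1,
$$a^2n_t^{(i)}/N\le v_t^{(i)}\le a^{-2}n_t^{(i)}/N.\tag{5.1}$$

For the analysis, we let the inner filter of a group continue after the group becomes empty. Given $\mathcal F_s$, the future inner filters of the groups present at time $s$ are then independent.

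Let $F$ be an $\mathcal F_s$-measurable set of groups present at time $s$. We write $F_u$ for $F$ together with all groups descended from it by splitting up to time $u$. We put $v_u(F)=\sum_{i\in F_u}v_u^{(i)}$ and $W_u(F)=Z_uv_u(F)$.

Let $J_s(B)$ be the set of groups founded by jittering at time $s$ with position in $B$, and let $J_s=J_s(D_\theta)$. Finally, define $\eta_0>0$ by
$$(2a^{-2})^{\eta_0\log N}=N^{\alpha/4}.\tag{5.2}$$

**Lemma 4.** *Let $b\in(0,1]$ and let $B\subset D_\theta$ be a Borel set.*

*(a) For $s\le u$ and groups present at time $s$,*
$$E\big[(W_u^{(i)})^b\,|\,\mathcal F_s\big]\le(W_s^{(i)})^be^{\Psi_{s,u}(b;\theta^{(i)},z_s^{(i)})},\tag{5.3}$$
$$E\big[W_u(F)\,|\,\mathcal F_s\big]=(1-\epsilon_N)^{u-s}\sum_{i\in F}W_s^{(i)}e^{\Psi_{s,u}(1;\theta^{(i)},z_s^{(i)})}.\tag{5.4}$$

*(b) W.h.p., simultaneously for all $s\le u$,*
$$\sum_{i\in J_s(B)}(v_u^{(i)})^b\le N^{\beta-b+o(1)}\Big(\frac{Z_s}{Z_u}\,e^{(u-s)\sup_B\ell_b}\Big)^b.\tag{5.5}$$
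*For $b=1$ the left side may be replaced by $v_u(J_s(B))$.*

*(c) For each $u$, the sum of $v_u(J_s)$ over $u-\eta_0\log N<s\le u$ tends to zero in probability.*

**Proof:** Given $\mathcal F_{l-1}$, the number of unjittered offspring of group $i$ is binomial with parameters $N$ and $(1-\epsilon_N)v_{l-1}^{(i)}$. It is independent of the next inner steps, and it bounds $n_l^{(i)}$. Linearity gives the one-step form of (5.4), and Jensen's inequality for $n\mapsto n^b$ gives that of (5.3). Both remain valid when the weight is multiplied by a non-negative function of the new cloud, so they can be iterated.

For (b), the set $J_s$ has $N^\beta$ members on average, each with $W_s^{(i)}\le a^{-2}Z_s/N$. By (5.3) and (2.1),
$$E\sum_{i\in J_s(B)}(W_u^{(i)}/Z_s)^b\le N^{\beta-b+o(1)}e^{b(u-s)\sup_B\ell_b}.$$
Apply Markov's inequality with a factor $\log^3N$, and sum over the $O(\log^2N)$ pairs $(s,u)$. For $v_u(J_s(B))$, use (5.4) in place of (5.3).

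For (c), (5.1) gives $Ev_u(J_s)\le\epsilon_Na^{-2(u-s+1)}$, and (5.2) applies. □

The next lemma says that a family of many comparable groups grows at its mean rate for a short time.

**Lemma 5.** *Let $1\le k=u-s\le\log N$ and $Q=\sum_{i\in F}(v_s^{(i)})^2$. For large $N$,*
$$E\Big[\sum_{i\in F_u}(v_u^{(i)})^2\,\Big|\,\mathcal F_s\Big]\le C^kQ,\tag{5.6}$$
$$P\Big(W_u(F)<\frac14\sum_{i\in F}W_s^{(i)}e^{\Psi_{s,u}(1;\theta^{(i)},z_s^{(i)})}\,\Big|\,\mathcal F_s\Big)\le\frac{C^kQ}{v_s(F)^2}.\tag{5.7}$$

**Proof:** Put $Q_l=\sum_{i\in F_l}(v_l^{(i)})^2$. Splitting reduces a sum of squares, and non-zero weights are at least $a^2/N$. Hence
$$E\Big[\sum_{i\in F_{l+1}}(n_{l+1}^{(i)}/N)^2\,\Big|\,\mathcal F_l\Big]\le Q_l+v_l(F)/N\le CQ_l.$$
Together with (5.1), this proves (5.6).

Consider the martingale $\mathcal M_l=E[W_u(F)/Z_s\,|\,\mathcal F_l]$, which is given explicitly by (5.4). Each increment has two sources of variance.

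- Resampling and jittering contribute a sum of $N$ independent terms. Each is at most $C^k/N$ and is non-zero with probability at most $v_l(F)$.
- The inner steps contribute one independent term per group, of size at most $C^kn_{l+1}^{(i)}/N$.

The conditional variance of the increment is thus at most $C^kQ_l$. After enlarging $C$, we obtain $\mathrm{Var}(\mathcal M_u|\mathcal F_s)\le C^kQ$. Since $\mathcal M_s\ge C^{-k}v_s(F)$ and $(1-\epsilon_N)^k\ge1/2$, Chebyshev's inequality gives (5.7). □

**Lemma 6.** *For every $C_2$ there is $K_0$ such that, with $s=u-\lceil K_0\log N\rceil$, the following holds w.h.p. If $Z_u\ge N^{-C_2}e^{\lambda(u-s)}Z_s$, then every group present at time $s$ is empty at time $u$.*

**Proof:** Take $b=\beta/2$. By (2.2), $\max\ell_b\le\lambda-c$. Summing (5.3) over the at most $N$ groups present at time $s$ gives
$$E\sum_i(W_u^{(i)}/Z_s)^b\le N^{1+o(1)}e^{b(\lambda-c)(u-s)}.$$
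Under the hypothesis, a surviving group has $W_u^{(i)}/Z_s\ge a^2N^{-1-C_2}e^{\lambda(u-s)}$. By Markov's inequality, this happens with probability at most $N^{1+b(1+C_2)-bcK_0+o(1)}$. Choose $K_0$ large. □

### 5.2 Growth of the normalising constant

In this subsection $R=N$, and $t=t_N$ satisfies $t/\log N\to\infty$. We rescale time and log-weights by $\log N$, as is done for mutation–selection models (Durrett and Mayberry, 2011). Interpolate $\log Z$ linearly and set
$$\Lambda^N(r)=\frac{\log Z_{t+r\log N}-\log Z_t}{\log N}-\lambda r.$$
These functions are uniformly Lipschitz by A.1, and their domains exhaust $\mathbb R$.

Fix $\theta_\beta\in\Theta_\beta$. Let $\psi=\psi_{\theta_\beta}$, $I(b)=b\psi'(b)-\psi(b)$ and $T_*=\beta/I(\beta)$. By Lemma 1(b), $I$ is positive and continuous near $\beta$, with $|I(b)-I(\beta)|\ge c|b-\beta|$. Also $\psi(1)>\lambda$ and $\psi'(\beta)-\lambda=I(\beta)/\beta>0$.

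It follows that there are $m>0$, $h_0\in(0,T_*/2)$ and $C_1$ with the following property. Every $T$ with $|T-T_*|\le h_0$ equals $\beta/I(b)$ for some $b\in(0,1)$ such that
$$\min\{\psi'(b),\psi(1)\}\ge\lambda+3m,\tag{5.8}$$
$$1-(\psi'(b)-\lambda)T=\frac{\psi(\beta)-\psi(b)-(\beta-b)\psi'(b)}{I(b)}\le C_1(T-T_*)^2.\tag{5.9}$$

**Lemma 7.** *Fix $r$, a number $T$ with $|T-T_*|\le h_0$, and a small $\eta>0$. Put $\eta'=\eta\min(m,1)/4$. W.h.p., if*
$$\Lambda^N(r')-\Lambda^N(r)\le m(r'-r)+\eta'\quad\text{for all } r'\in[r,r+2T_*],\tag{5.10}$$
*then $\Lambda^N(r+T)-\Lambda^N(r)\ge-C_1(T-T_*)^2-C\eta$. Here $C$ does not depend on $\eta$.*

**Proof:** Let $s=\lfloor t+r\log N\rfloor$, $k=\lfloor\eta\log N\rfloor$ and $s_1=s+k$. Let $F=J_s(O)$, where $O$ is a sufficiently small neighbourhood of $\theta_\beta$. By A.4, $cN^\beta\le|F|\le2N^\beta$ w.h.p.

*Step 1: many groups of $F$ grow at the mean rate up to time $s_1$.* The weights in $F$ are all of order $1/N$, so $Q/v_s(F)^2\le C/|F|$. For small $\eta$, Lemma 5 and Markov's inequality show that w.h.p.
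$$W_{s_1}(F)\ge c|F|N^{-1-\eta'}e^{k\psi(1)}Z_s,\qquad\sum_{i\in F}(v_{s_1}^{(i)})^2\le N^{C\eta}|F|/N^2.$$
The first bound implies $v_{s_1}(F)\ge N^{-C\eta}|F|/N$.

Call $i\in F$ *heavy* if $W_{s_1}^{(i)}\ge W_{s_1}(F)/(2|F|)$. The heavy groups carry at least half the weight of $F$. By the Cauchy–Schwarz inequality, there are at least $N^{\beta-C\eta}$ of them.

*Step 2: one heavy group follows the slope $\psi'(b)$.* Let $b$ correspond to $T$, and put $T'=T-C_3\eta$. By Lemma 2, each heavy group satisfies
$$\log\hat L_{s_1,u}^{(i)}\ge\psi'(b)(u-s_1)-\eta'\log N\quad\text{for }s_1\le u\le s_1+T'\log N\tag{5.11}$$
with conditional probability at least $N^{-\beta+C_3I(b)\eta-\eta'}$. These events are conditionally independent. If the constant $C_3$ is large enough, w.h.p. one of them occurs. Fix such a group $i$.

*Step 3: resampling does not remove this group.* By Chernoff's bound and a union bound, w.h.p. every group $j$, at every time $l$ considered, satisfies
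$$Nv_{l-1}^{(j)}\ge N^{m\eta}\ \Longrightarrow\ n_l^{(j)}\ge(1-\log^{-2}N)\,Nv_{l-1}^{(j)}.$$
We have $W_l^{(i)}/W_{l-1}^{(i)}=G_l^{(i)}n_l^{(i)}/(Nv_{l-1}^{(i)})$. As long as the premise above has held for group $i$ since time $s_1$, it follows that
$$NW_u^{(i)}/Z_s\ge cN^{-2\eta'}\exp\{k\psi(1)+(u-s_1)\psi'(b)\}.\tag{5.12}$$
By (5.8) and (5.10), the bound (5.12) implies
$$Nv_u^{(i)}\ge cN^{-3\eta'}e^{2m(u-s)}\ge N^{m\eta}.$$
By induction, (5.12) holds over the whole range in (5.11).

At the last time $u$ of that range, use $Z_u\ge W_u^{(i)}$. This gives
$$\Lambda^N(r+\eta+T')-\Lambda^N(r)\ge(\psi'(b)-\lambda)T'-1-2\eta'-o(1).$$
The claim follows from (5.9) and the Lipschitz property. □

**Lemma 8.** *For every $K$, $\sup_{|r|\le K}|\Lambda^N(r)|\to0$ in probability.*

**Proof:** The sequence $\Lambda^N$ is tight for locally uniform convergence. Let $\Lambda$ be a limit in distribution along a subsequence. It is Lipschitz and $\Lambda(0)=0$. We show that it is almost surely constant.

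Apply Lemma 7 for rational $r,T,\eta$, pass to the limit and use continuity. Almost surely, for all $r$ and all $T$ with $|T-T_*|\le h_0$,
$$\Lambda(r')\le\Lambda(r)+m(r'-r)\ \text{ on }[r,r+2T_*]\quad\Longrightarrow\quad\Lambda(r+T)\ge\Lambda(r)-C_1(T-T_*)^2.\tag{5.13}$$

*Step 1: $\Lambda$ cannot fall far.* Given $r<r'$, let $r^*$ be the last point of $[r,r']$ at which $\Lambda\ge\Lambda(r)$. If $r'-r^*\ge2T_*$, then (5.13) applies at $r^*$ with $T=T_*$, and contradicts the choice of $r^*$. Thus $r'-r^*<2T_*$, and so
$$\Lambda(r')\ge\Lambda(r)-C\quad\text{for all }r<r'.\tag{5.14}$$

*Step 2: $\Lambda$ cannot exceed its past supremum.* Fix $r$ and let $u=\lfloor t+r\log N\rfloor$. By (5.14) and Lemma 6, w.h.p. along the subsequence, every group present at time $u$ was founded in the last $\lceil K_0\log N\rceil$ steps. By Lemma 4(c), w.h.p. those founded at least $\eta_0\log N$ steps earlier have total weight at least $1/2$. The sum of their weights raised to the power $\beta$ is then also at least $1/2$.

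Comparison with (5.5), for $b=\beta$ and $B=D_\theta$, yields
$$\Lambda(r)\le\max_{[r-K_0,\,r-\eta_0]}\Lambda.$$
By continuity, almost surely this holds for all $r$. The running supremum $\sup_{r'\le r}\Lambda(r')$ is finite by (5.14), and it must therefore equal a constant $\bar\Lambda$.

Put $\Delta=\bar\Lambda-\Lambda\ge0$. This function takes arbitrarily small values arbitrarily far in the past.

*Step 3: small values of $\Delta$ propagate.* Let $\Delta_0=m\min\{h_0/2,\,m/(2C_1)\}$. Suppose that $\Delta(r)\le\Delta_0$ and $|h|\le h_0/2$.

Choose $e\ge0$ to maximise $\Lambda(r+e)-me$. Then $me\le\Lambda(r+e)-\Lambda(r)\le\Delta_0$, and the premise of (5.13) holds at $r+e$. Taking $T=T_*+h-e$ gives
$$\Lambda(r+T_*+h)\ge\Lambda(r)+me-2C_1e^2-2C_1h^2\ge\Lambda(r)-2C_1h^2.\tag{5.15}$$

Now fix any $r$, and choose $r_0$ far in the past with $\Delta(r_0)$ small. Write $r-r_0=j(T_*+h)$, where $j=\lfloor(r-r_0)/T_*\rfloor$ and $0\le h\le T_*/j$. Applying (5.15) $j$ times gives
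$$\Delta(r)\le\Delta(r_0)+2C_1T_*^2/j.$$
Each application is valid provided that $j$ is large and the right side is at most $\Delta_0$. The right side can be made arbitrarily small, so $\Delta(r)=0$. □

### 5.3 Full sharing and the effective sample size

**Theorem 1.** *Assume A.1–A.4, fix $M\ge1$ and let $R=N$. Let $t=t_N$ satisfy $t/\log N\to\infty$. For any initial groups, the following hold as $N\to\infty$.*

*(a) For every open set $O\supset\Theta_\beta$, $\mu_t^{N,M}(O)\to1$ in probability. Moreover, $t^{-1}\log Z_t\to\max\ell_\beta<\max\ell_1$ in probability.*

*(b) The weights $v_t^{(i)}$, in decreasing order, converge in distribution for the norm $\|\cdot\|_1$ to $(V_k)\sim\mathrm{PD}(\beta)$. In particular,*
$$\overline{\mathrm{ESS}}_t\xrightarrow{\ d\ }\Big(\sum_kV_k^2\Big)^{-1}\qquad\text{and}\qquad E\big[1/\overline{\mathrm{ESS}}_t\big]\to\alpha.$$

*(c) W.h.p., $N^\beta/2\le\hat N_t\le CN^\beta\log N$.*

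**Proof:** Fix a time $u$ within $O(\log N)$ of $t$. By Lemmas 6 and 8, w.h.p. every group present at time $u$ was founded in the last $\lceil K_0\log N\rceil$ steps. Each $|J_s|$ is binomial with mean $N^\beta$, which proves (c), at time $u$ as well as at time $t$.

By (5.5) and Lemma 8, w.h.p.
$$\sum_{i\in J_s(B)}(v_u^{(i)})^\beta\le N^{o(1)}e^{-\beta(u-s)(\lambda-\sup_B\ell_\beta)}\tag{5.16}$$
for all these founding times $s$.

Take $u=t$ and $B=D_\theta\setminus O$, so that $\sup_B\ell_\beta<\lambda$. The groups in $B$ that are at least $\eta_0\log N$ steps old have total weight at most $N^{-c}$. Lemma 4(c) covers the younger groups. Since resampling preserves expected weights, this proves the first claim of (a).

For the second claim, cut $[0,t]$ into blocks of length $\lfloor\log N\rfloor$. Lemma 8 holds for every admissible sequence of times. It therefore holds uniformly over the blocks after time $\sqrt{t\log N}=o(t)$. The increments of $\log Z$ are bounded, so averaging over the blocks gives convergence in mean. The strict inequality is (2.2).

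We prove (b) in three steps. Let $k=\lfloor\eta_0\log N\rfloor$ and $s=t-k$. For the groups present at time $s$, put
$$X_i=v_s^{(i)}\hat L_{s,t}^{(i)},\qquad S=\sum_iX_i.$$
Given $\mathcal F_s$, the $X_i$ are independent.

*Step 1: the last $k$ resampling and jittering steps are negligible.* By the binomial variance formula and the Cauchy–Schwarz inequality,
$$E\big[\|n_l/N-v_{l-1}\|_1\,|\,\mathcal F_{l-1}\big]\le(\hat N_{l-1}/N)^{1/2}+2\epsilon_N.$$
W.h.p. $\hat N_s\le CN^\beta\log N$, and $E[\hat N_l|\mathcal F_s]\le\hat N_s+kN^\beta$. The sum of these perturbations over $s<l\le t$ is therefore at most $N^{-\alpha/2+o(1)}$ w.h.p.

Multiplying a probability vector by factors in $[a,a^{-1}]$ and normalising it is a $2a^{-2}$-Lipschitz map for $\|\cdot\|_1$. The logarithm of the normalising factor is $a^{-2}$-Lipschitz. Compare the algorithm with the recursion that applies only the factors $G_l^{(i)}$ to $v_s$. By (5.2), the accumulated error is at most $N^{-\alpha/4+o(1)}$. Hence
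$$\|v_t-X/S\|_1\to0\qquad\text{and}\qquad Z_t/(Z_sS)\to1\qquad\text{in probability}.\tag{5.17}$$

*Step 2: the intensity of the points $\log X_i$ is locally exponential.* By (5.16) with $u=s$ and $B=D_\theta$, w.h.p. $\sum_i(v_s^{(i)})^\beta\le N^{o(1)}$. By (5.17) and Lemma 8, w.h.p. $S\ge N^{-o(1)}e^{k\lambda}$.

From now on we condition on $\mathcal F_s$. On an event of probability tending to one, and with deterministic $o(1)$ terms,
$$\sum_iEX_i^\beta\le N^{o(1)}e^{k\beta\lambda},\qquad P\big(S\ge N^{-o(1)}e^{k\lambda}\big)\ge 1-o(1).\tag{5.18}$$
It suffices to argue along an arbitrary sequence of histories in these events.

The function $\Phi(x)=\sum_iE\min(1,X_i/x)$ is continuous, decreases to zero and bounds $P(S\ge x)$. So there is $x_N\ge N^{-o(1)}e^{k\lambda}$ with $\Phi(x_N)=1/2$.

Let $\Gamma_N^{(i)}(dw)$ be $e^{\beta w}$ times the law of $\log(X_i/x_N)$, and let $\Gamma_N=\sum_i\Gamma_N^{(i)}$. Then
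$$\Gamma_N(\mathbb R)\le N^{o(1)},\qquad\int\min(e^{-\beta w},e^{\alpha w})\,\Gamma_N(dw)=\frac12.\tag{5.19}$$

Each $\Gamma_N^{(i)}$ is a multiple of a translate of the law of $\log\hat L_{s,t}^{(i)}$ under $P_\beta$. Fix $0<|h|\le h_1$ and $\eta>0$. Lemma 3 and the first bound in (5.19) give
$$\int f(w+h)\,\Gamma_N(dw)\le(1+\eta)\int f\,d\Gamma_N+N^{-c},\qquad0\le f\le1.\tag{5.20}$$

By (5.19), the measures $\Gamma_N$ are locally bounded. By (5.20), every vague limit is translation invariant, and so is a multiple of the Lebesgue measure.

Iterating (5.20) gives
$$\Gamma_N\big([jh_1,(j+1)h_1)\big)\le C(1+|j|)(1+\eta)^{|j|},\qquad j\in\mathbb Z.$$
Choose $\eta$ with $\log(1+\eta)<h_1\min(\alpha,\beta)$. The tails of the integral in (5.19) are then uniformly small, and the value of that integral identifies the multiple as $\alpha\beta/2$.

Consequently, for every $\delta>0$,
$$\sum_iP(X_i>\delta x_N)\to\frac\alpha2\,\delta^{-\beta},\qquad\sum_iE\big[X_i/x_N;\,X_i\le\delta x_N\big]\to\frac\beta2\,\delta^{\alpha}.\tag{5.21}$$

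*Step 3: Poisson convergence.* For any choice of indices $i_N$, the measures $\Gamma_N^{(i_N)}\le\Gamma_N$ also satisfy (5.20). Their vague limits are thus multiples of the Lebesgue measure. The function $e^{-\beta w}$ has integral at most one under such a limit, so the multiple is zero. With the tail bound of Step 2, this gives $\max_iP(X_i>\delta x_N)\to0$ for every $\delta>0$.

Independent points that are uniformly negligible, and whose summed laws converge, converge to a Poisson process with the limiting intensity (Kallenberg, 2002, Theorem 16.18). By (5.21), the points $X_i/x_N$ converge on each $(\delta,\infty)$ to a Poisson process with intensity proportional to $x^{-1-\beta}dx$.

The second limit in (5.21) shows that the points below $\delta$ have negligible sum as $\delta\to0$. The ranked vector $X/S$ therefore converges to $\mathrm{PD}(\beta)$ for the norm $\|\cdot\|_1$, and (5.17) transfers this limit to $v_t$. The sum of squares is bounded and continuous on probability vectors, which gives the statements on the ESS. □

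### 5.4 Capped sharing

Splitting heavy samples is a familiar device in Monte Carlo methods (Grassberger, 1997). The next theorem identifies how much of it is needed here.

**Theorem 2.** *Assume A.1–A.4 and fix $M\ge1$.*

*(a) Let $1\le R\le N^\rho$ with $\rho<\beta$, and let $t/\log N\to\infty$. For any initial groups and every open $O\supset\Theta_1$, $\mu_t^{N,M}(O)\to1$ in probability. Moreover, $\hat N_t\le C(N/R+N^\beta)\log N$ w.h.p.*

*(b) Let $R=\lfloor N^\rho\rfloor$ with $\beta<\rho<1$. Suppose that all particles start at a point $\theta_0$ with $\ell_1(\theta_0)\ge\max\ell_b$ for some $b\in(\beta/\rho,1)$. Then $\mu_t^{N,M}(\{\theta_0\})\to1$ in probability along some sequence with $t/\log N\to\infty$.*

By (2.2), a point $\theta_0\notin\Theta_1$ as in (b) exists whenever $D_\theta$ is connected and $\ell_1$ is not constant.

**Proof:** (a) Let $\ell^*=\max\ell_1$, fix $\eta>0$ and put $O'=\{\ell_1>\ell^*-\eta\}$. Let $F$ be the set of groups with position in $O'$ at a time $s$.

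The newly jittered particles ensure that $v_s(F)\ge cN^{-\alpha}$ for all $s$, w.h.p. Each weight is at most $CR/N$, so $Q/v_s(F)^2\le CN^{\rho-\beta}$. If $\eta_1$ is small, the bound in (5.7) is polynomially small for all $k\le\eta_1\log N$.

Take a union bound, and apply (5.7) on a bounded number of consecutive intervals. W.h.p., for all $s\le u$,
$$Z_u\ge N^{-\alpha-o(1)}e^{(\ell^*-\eta)(u-s)}Z_s.\tag{5.22}$$

Let $B=D_\theta\setminus O$, and choose $\eta$ so that $\sup_B\ell_1\le\ell^*-2\eta$ and $\lambda\le\ell^*-\eta$. We divide the weight of $B$ at time $t$ according to the age of the position.

- Ages below $\eta_0\log N$ are negligible by Lemma 4(c).
- Ages between $\eta_0\log N$ and $K\log N$ contribute at most $N^{-\eta\eta_0+o(1)}$, by (5.5) with $b=1$ and (5.22).
- Older positions contribute at most $N^{\alpha-K\eta+o(1)}$, by (5.4), Markov's inequality and (5.22).

Taking $K>\alpha/\eta$ proves the concentration.

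By (5.22) and Lemma 6, w.h.p. all groups present at time $t$ were created in the last $\lceil K_0\log N\rceil$ steps. Each step creates at most $N/R$ groups by splitting and, w.h.p., at most $2N^\beta$ by jittering. This proves the bound on $\hat N_t$.

(b) Fix $K$ and consider times $1\le s\le u\le K\log N$. Whenever the groups at $\theta_0$ have total weight at least $1/2$, they satisfy $Q/v_s(F)^2\le CR/N$. As in (a), the following implication holds w.h.p. for all $u$. If $\theta_0$ has had weight at least $1/2$ at all times before $u$, then
$$Z_u\ge N^{-o(1)}e^{\ell_1(\theta_0)(u-s)}Z_s\qquad\text{for all }s\le u.$$

In that case, (5.5) gives $\sum_{s\le u}\sum_{i\in J_s}(Nv_u^{(i)})^b\le N^{\beta+o(1)}$. Since $b<1$, it follows that
$$\sum_{s\le u}\sum_{i\in J_s}Nv_u^{(i)}\le N^{\beta/b+o(1)}=o(R).$$

A group that is split at time $u$ has $Nv_u^{(i)}\ge a^2R$. By induction on $u$, no jittered group is ever split, and $\theta_0$ keeps weight $1-o(1)$ up to time $K\log N$. As $K$ is arbitrary, it can be allowed to tend to infinity slowly with $N$. □

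## 6 An example

Let the states be independent and uniform on $[-1,1]$, and let $Y_t\in\{-1,1\}$. For a fixed $\gamma\in(0,1]$, take
$$g_\theta(y|x)=\tfrac12\Big[1+y\big(\gamma\theta+(\tfrac14+\theta)x\big)\Big],\qquad\theta\in[-\tfrac18,\tfrac18].$$
Under $\theta$ the observations are independent with mean $\gamma\theta$, so the model is identifiable. Let the data be generated with $\theta=0$. Then A.1–A.3 hold, and
$$\ell_1(\theta)=\tfrac12\log(1-\gamma^2\theta^2)-\log2,\qquad\Theta_1=\{0\}.$$

**Proposition 1.** *Fix $\alpha\in(0,1)$.*

*(a) For every $M$ and $\gamma$, $0\notin\Theta_\beta$.*

*(b) For every $M$, $\Theta_\beta=\{-1/8\}$ if $\gamma$ is small enough.*

*(c) For fixed $\gamma$ and $M\to\infty$, every point of $\Theta_\beta$ equals $-\alpha/(12\gamma^2M)+O(M^{-3/2})$.*

**Proof:** Let $\bar X$ be the mean of $M$ independent uniform variables on $[-1,1]$. Put
$$\chi(r)=\log E(1+r\bar X)^\beta,\qquad r_y(\theta)=\frac{1/4+\theta}{1+y\gamma\theta}\in(0,3/7].$$
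The factors $G_l$ are independent given the data, and $\bar X$ is symmetric. Hence
$$\ell_\beta(\theta)=\ell_1(\theta)+\frac1{2\beta}\sum_{y=\pm1}\chi(r_y(\theta)).$$

For $r>0$ the function $x\mapsto(1+rx)^{\beta-1}$ is strictly decreasing. Thus $E[\bar X(1+r\bar X)^{\beta-1}]<0$, and so $\chi'(r)<0$. It follows that $\ell_\beta'(0)=\chi'(1/4)/\beta<0$, which proves (a).

As $\gamma\to0$, $\ell_\beta'(\theta)$ converges uniformly to $\chi'(1/4+\theta)/\beta<0$. This proves (b).

For (c), Taylor's formula gives $\chi'(r)=-\alpha\beta r/(3M)+O(M^{-3/2})$, uniformly in $r\le3/7$. Therefore
$$\ell_\beta'(\theta)=-\frac{\gamma^2\theta}{1-\gamma^2\theta^2}-\frac{\alpha+O(\theta)}{12M}+O(M^{-3/2}).$$
For large $M$ the maximisers are interior zeros of this derivative, and the expansion follows. □

In this model, Theorem 1 shows that full sharing eventually gives vanishing mass to a neighbourhood of the true parameter, for every fixed $M$. It prefers parameters at which the inner filter is less noisy. By Theorem 2(a), the standard algorithm and the capped algorithm with $\rho<\beta$ find the true value, with the same $M$ and the same kernel.

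## 7 Conclusions

Under A.1–A.4 and with $M$ fixed, estimating the likelihood once per distinct position changes the long-run behaviour of the nested particle filter. The jittering exponent $\alpha$ determines both the limit law of the weights and the order of the power mean that the algorithm maximises. The ESS of Crisan and Míguez remains bounded in probability as $N$ grows. A cap of $N^\rho$ particles per inner filter, with $\rho<1-\alpha$, restores the likelihood as the criterion. For $\rho>0$ it still saves a power of $N$ in the number of inner filters.

The analysis does not cover $\alpha\ge1$, finite state spaces, or $M$ growing as a power of $N$, which includes the allocation $M=N$. Theorem 2(a) shows where the capped algorithm concentrates, but gives no rate and does not describe the shape of the posterior approximation.

## Appendix: Proofs of Lemmas 1–3

Let $\bar z_l=(\bar x_l^1,\dots,\bar x_l^M)$ be the cloud before resampling. These vectors form a Markov chain. Its initial and transition densities with respect to $\nu^{\otimes M}$ lie in $[a^M,a^{-M}]$, and $G_l$ is a function of $\bar z_l$. We use three consequences.

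**(i)** Changing the initial cloud changes $\Psi_{s,u}$ by at most $C$.

**(ii)** Under $P_b$ the vectors $\bar z_l$ still form a Markov chain. Its transition densities are obtained by multiplying the original ones by $G_l^b$ and by the conditional expectation of $\hat L_{l,u}^{\,b}$, and then normalising. By (i), they lie in $[C^{-1},C]$. Covariances therefore decay geometrically, and
$$\partial_b^2\Psi_{s,u}=\mathrm{Var}_b(\log\hat L_{s,u})\le C(u-s).$$

**(iii)** Suppose that $k_0$ of the times in $(s,u]$ have $y_l\in\mathcal Y_0$. At least $k_0/2$ of them have the same parity, and we call these *selected*. Condition on $\bar z_l$ at all the other times. Under $P_b$ the selected vectors are then independent, with densities at least $c$.

By A.3, the law of each selected $G_l$ dominates a constant multiple of the law of the mean of $M$ uniform variables on an interval of length $c_0$. Hence there is $h_1>0$ such that the conditional law of $\log G_l$ dominates $c$ times the Lebesgue measure on an interval of length $2h_1$. In particular, $\mathrm{Var}_b(\log\hat L_{s,u})\ge ck_0$.

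**Proof of Lemma 1.** Fix a cloud $z_0$. By (i) and the Markov property, the stationary array $\Psi_{s,u}(b;\theta,z_0)+C$ is subadditive. It is bounded in absolute value by $C(u-s+1)$. The subadditive ergodic theorem (Kingman, 1973) and A.2 show that $\Psi_{0,k}/k$ converges almost surely to a constant $\psi_\theta(b)$.

By A.1, the logarithms of the transition densities and of $G_l$ are uniformly continuous in $\theta$. The functions $\Psi_{s,u}/(u-s)$ are therefore equicontinuous in $(\theta,b)$. Moving either endpoint by $j$ steps changes $\Psi_{s,u}$ by at most $C(j+1)$.

It is thus enough to check (2.1) on a finite grid of values of $\theta$, $b$, $(s-t_N)/\log N$ and $(u-t_N)/\log N$. There it follows from stationarity.

By (ii), (iii) and the ergodic theorem, both $\psi_\theta(b)-cb^2/2$ and $Cb^2/2-\psi_\theta(b)$ are convex in $b$. This proves (b). □

**Proof of Lemma 2.** Cover the interval by $j$ consecutive blocks of length $k=\lceil T\log N/j\rceil$, and let $\delta>0$.

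By (2.1) and continuity, if $O$ is small and $N$ is large, then $\Psi/k$ is uniformly close to $\psi$ on each block. The functions are convex and $\psi$ is differentiable. We may therefore assume that $\Psi(b)/k$ and $\partial_b\Psi(b)/k$ are within $\delta$ of $\psi(b)$ and $\psi'(b)$, respectively.

By (ii) and Chebyshev's inequality, the event $|\log\hat L-k\psi'(b)|\le2\delta k$ for a block has $P_b$-probability at least $1/2$. Undoing the tilt, its probability is at least $\frac12e^{-k(I(b)+3\delta)}$, whatever the cloud at the start of the block.

Multiply these bounds using the Markov property. Within a block, $\log\hat L$ moves by at most $Ck$. Taking $j$ large and $\delta$ small completes the proof. □

**Proof of Lemma 3.** We extract a Bernoulli component, a device from the theory of ratio and local limit theorems (Chung and Erdős, 1951; McDonald, 1979).

Condition as in (iii). By the Convention of Section 2.3, $k_0\ge c\log N$. With probability $2c|h|$, independently, each selected $\log G_l$ can be taken to be uniform on an interval of length $2|h|$. Such a variable has the form $U+|h|B$, where $B$ is a fair Bernoulli variable independent of $U$.

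Condition on everything except these Bernoulli variables. Then $\log\hat L_{s,u}$ is a constant plus $|h|$ times a binomial variable with parameters $n$ and $1/2$. By Chernoff's bound, $n\ge c\log N$ outside an event of probability $N^{-c}$.

Let $\pi_j$ be the binomial probabilities. There is $c_\eta>0$ such that $\pi_j\le(1+\eta)\pi_{j\pm1}$ whenever $n$ is large and $|j-n/2|\le c_\eta n$. By Hoeffding's inequality, for any function $0\le\phi\le1$,
$$\sum_j\pi_j\phi(j\pm1)\le(1+\eta)\sum_j\pi_j\phi(j)+2e^{-2c_\eta^2n}.$$
Taking expectations proves the lemma. □

## References

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72, 269–342.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2, 316–334.

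Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.* 19.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 629–649.

Chen, Y., Gerber, M., Andrieu, C. and Douc, R. (2024). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

Chopin, N., Jacob, P. E. and Papaspiliopoulos, O. (2013). SMC²: an efficient algorithm for sequential analysis of state space models. *J. R. Stat. Soc. B* 75, 397–426.

Chung, K. L. and Erdős, P. (1951). Probability limit theorems assuming only the first moment I. *Mem. Amer. Math. Soc.* 6.

Crisan, D. and Míguez, J. (2017). Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. *Adv. Appl. Probab.* 49, 1170–1200.

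Crisan, D. and Míguez, J. (2018). Nested particle filters for online parameter estimation in discrete-time state-space Markov models. *Bernoulli* 24, 3039–3086. Section numbers refer to arXiv:1308.1883.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Durrett, R. and Mayberry, J. (2011). Traveling waves of selective sweeps. *Ann. Appl. Probab.* 21, 699–744.

Gabaix, X. (1999). Zipf's law for cities: an explanation. *Quart. J. Econ.* 114, 739–767.

Grassberger, P. (1997). Pruned-enriched Rosenbluth method: simulations of θ polymers of chain length up to 1 000 000. *Phys. Rev. E* 56, 3682–3693.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Kingman, J. F. C. (1973). Subadditive ergodic theory. *Ann. Probab.* 1, 883–909.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24.

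Naesseth, C. A., Lindsten, F. and Schön, T. B. (2015). Nested sequential Monte Carlo methods. arXiv:1502.02536.

Papavasiliou, A. (2006). Parameter estimation and asymptotic stability in stochastic filtering. *Stochastic Process. Appl.* 116, 1048–1065.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 855–900.

Ruelle, D. (1987). A mathematical reformulation of Derrida's REM and GREM. *Comm. Math. Phys.* 108, 225–239.

Ruzmaikina, A. and Aizenman, M. (2005). Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.* 33, 82–113.

Vergé, C., Dubarry, C., Del Moral, P. and Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* 25, 243–260.

Whiteley, N. and Lee, A. (2014). Twisted particle filters. *Ann. Statist.* 42, 115–141.
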